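\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\def\sH{\mathcal{H}}
\def\tsH{\widetilde{\mathcal{H}}}
\def\sQ{\mathcal{Q}}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\avg}{avg}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}{Assumption}

\title{The Computational Cost of Misspecification\\ in Low-Rank Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $b$ bins per dimension, roughly $bk$ samples suffice to estimate an arbitrary density with $L^1$ error comparable to that of the best histogram of nonnegative rank $k$. This oracle inequality is the main theoretical argument for low-rank density estimation, but the estimators known to satisfy it take exponential time. We show that, under standard hardness assumptions, no polynomial-time estimator satisfies it. In two dimensions the advantage disappears completely. For $k=b^\kappa$, with $\kappa>0$ arbitrarily small, an efficient estimator needs $b^{2-o(1)}$ samples, as many as the standard histogram. This holds for every constant approximation factor and for outputs of any rank, even though exactly low-rank bivariate histograms can be learned efficiently from nearly $bk$ samples. For Lipschitz densities, the remainder in an efficient oracle inequality cannot decay polynomially faster than the classical rate $n^{-1/4}$. Our reductions start from noisy XOR, learning parity with noise, or learning with errors. They give a polynomial gap in every dimension $d$, for both multi-view and Tucker histograms. We also give evidence that the full $b^{d-o(1)}$ samples are needed for all $d$.
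\end{abstract}

\section{Introduction}\label{sec:intro}
A histogram on $[0,1)^d$ with $b$ bins per dimension has $b^d$ parameters, and fitting it takes about that many samples. One response to this curse of dimensionality is to simplify the dependence between features. A \emph{multi-view model} does so by mixing $k$ product densities,
\begin{equation}\label{eqn:mv}
q(u_1,\ldots,u_d)=\sum_{i=1}^k w_i\, f_{i,1}(u_1)\cdots f_{i,d}(u_d).
\end{equation}
A \emph{Tucker model} keeps $k$ densities for each feature and mixes all of their products,
\begin{equation}\label{eqn:tucker}
q(u_1,\ldots,u_d)=\sum_{i_1,\ldots,i_d=1}^k W_{i_1,\ldots,i_d}\, f_{i_1,1}(u_1)\cdots f_{i_d,d}(u_d).
\end{equation}
Let $\sH_{d,b}^k$ and $\tsH_{d,b}^k$ denote these classes when every factor is a histogram with $b$ bins. Vandermeulen \cite{V20} proved that from $n\gg bk$ samples, ignoring logarithms, one can construct an estimator $V$ which satisfies
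\begin{equation}\label{eqn:source}
\|V-p\|_1\le 3\min_{q\in\sH_{d,b}^k}\|p-q\|_1+o(1)
\end{equation}
with high probability for \emph{every} density $p$. The same holds for $\tsH_{d,b}^k$ when $n\gg bk+k^d$. The value of (\ref{eqn:source}) lies in its making no assumption on $p$. Data are not expected to have low rank exactly, and (\ref{eqn:source}) lets one treat $k$ as a tuning parameter, like the bin width.

The estimator behind (\ref{eqn:source}) searches an exponentially large net, and the tensor factorization used in the experiments of \cite{V20} has no comparable guarantee. It is therefore natural to ask whether an efficient estimator can satisfy (\ref{eqn:source}), perhaps with a larger constant or somewhat more data. The case $d=2$ looks especially promising. There the tensors are matrices, and spectral methods are nearly minimax optimal when $p$ has rank exactly $k$ \cite{JO20,CKT24}.

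In Section \ref{sec:theory} we prove that the answer is no, assuming that random noisy linear equations are hard to solve. Some assumption is unavoidable, since the search over the net could be done efficiently if $\mathrm{P}=\mathrm{NP}$. For $d=2$ and $k=b^\kappa$, with any $0<\kappa<1$, our lower bound completes the following table of sample sizes, stated up to factors $b^{o(1)}$.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & Unlimited time & Polynomial time\\
\midrule
$p$ has rank $k$ & $bk$ \cite{V20} & $bk$ \cite{JO20}\\
$p$ arbitrary, oracle inequality & $bk$ \cite{V20} & $b^2$ (Theorem \ref{thm:xor})\\
\bottomrule
\end{tabular}
\end{center}
So the standard histogram, which ignores rank, is essentially optimal among efficient bivariate estimators with an $L^1$ oracle inequality. In any dimension we obtain the lower bound $\min\{b^2k,b^d\}$ for multi-view histograms, and in addition $bk^{d-1}$ for Tucker histograms with $k\le b$. For $d\ge3$ and small $k$ these reductions fall short of $b^d$. There we prove an unconditional but weaker statement: improving polynomially on $b^d$ would require an efficient algorithm that predicts an array whose entries are $b^{\Omega(1)}$-wise independent.

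\subsection{Previous Work}
Vandermeulen and Ledent \cite{VL21} gave a finite-sample form of (\ref{eqn:source}), with remainder of order $\sqrt{dbk\log(dbkn)/n}$, and derived dimension-free rates from it. It was later applied to densities of infinite rank \cite{V23}. Work on efficient estimators has concentrated on correctly specified models. Jain and Orlitsky \cite{JO20} learn a $b\times b$ probability matrix of rank $k$ to $\ell^1$ error $\varepsilon$ from $O(bk\varepsilon^{-2}\log^2(k/\varepsilon))$ samples. Chhor, Klopp and Tsybakov \cite{CKT24} attain the rate $(k/n)^{\beta/(2\beta+1)}$, up to logarithms, for bivariate $\beta$-H\"older densities of rank $k$. Tang et al.\ \cite{TCKTZ26} treat higher-order tensors under balance conditions.

Two kinds of computational obstruction were known. Finding the best low-rank approximation of a matrix in $\ell^1$ is NP-hard \cite{GV18}, but this does not constrain estimators whose output may have any rank. For tensors, noisy XOR suggests a barrier at $b^{d/2}$ samples even for exactly low-rank targets \cite{BM16}. That barrier is vacuous for matrices. We know of no earlier lower bound showing that misspecification removes the benefit of low rank.

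Several of our tools are borrowed. Random constraint satisfaction problems were used to bound the sample size of efficient improper learners in \cite{DLS13,D16}. Hiding a signal behind a small moment-matching contamination is a familiar device in robust statistics \cite{DKS17}. Lemma \ref{lem:poly} constructs a low-degree polynomial that is approximately resilient, in the spirit of \cite{DFTWW15}, and the way we turn it into a matrix resembles the pattern matrix method \cite{S11}. Indexing rows by examples and columns by secrets is the idea behind synthesizers \cite{NR99}. Lemma \ref{lem:sim} is a moment-matching comparison of mixtures, as in \cite{LNS99,WY16}. Sampling preimages under a gadget matrix, including a Vandermonde matrix, is used to transform dense equations in \cite{JLS24,BBTV24}. The passage from expansion to bounded independence is standard \cite{ABW10}.

\section{Theoretical Results}\label{sec:theory}
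We construct densities that are much closer to a low-rank histogram than to the uniform density. An estimator with an oracle inequality must recover most of their deviation from uniformity. We then show that doing so would solve a system of noisy linear equations.

\subsection{Notation}
We write $[b]=\{1,\ldots,b\}$, and $\|\cdot\|$ is the $L^1$ norm on $[0,1)^d$. The dimension $d\ge2$ is fixed. Let $\sH_{d,b}$ be the set of densities that are constant on each of the $b^d$ cubes of the regular grid. The classes in (\ref{eqn:mv}) and (\ref{eqn:tucker}) have factors in $\sH_{1,b}$ and nonnegative weights that sum to one, so $\sH_{d,b}^k\subset\tsH_{d,b}^k\subset\sH_{d,b}$.

For a class of densities $\sQ$ let $\opt(p)=\inf_{q\in\sQ}\|p-q\|$. An estimator $V$, computed from $n$ independent samples of $p$, satisfies the \emph{oracle inequality at $p$} with parameters $C\ge1$, $\gamma\in[0,1)$ and $\varepsilon>0$ if
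\begin{equation}\label{eqn:oi}
P\left(\|V-p\|\le C\opt(p)^{1-\gamma}+\varepsilon\right)\ge 0.99 .
\end{equation}
The usual form has $\gamma=0$. Since $\opt(p)\le2$, it implies every other form after doubling $C$.

An estimator is \emph{efficient} if it is a randomized algorithm that runs in time polynomial in $n$ and $b$ and outputs a histogram. The output may use any regular grid and have any rank. Real numbers and random choices in our reductions can be handled with polynomially many bits and exponentially small total variation error, which we ignore.

The \emph{advantage} of a test is the difference between its acceptance probabilities under two hypotheses. We use either of two assumptions. In both, the \emph{null} hypothesis replaces every label by an independent uniform one.

\begin{ass}[Noisy XOR]\label{ass:xor}
There are $c_0>0$ and $\rho\in(0,1/2]$ such that the following holds for all sufficiently large fixed $t$. Draw a uniform secret $w\in\{\pm1\}^\ell$. An equation is a uniform $t$-element set $I\subset[\ell]$ with label $e\prod_{i\in I}w_i$, where $e$ is an independent sign of mean $\rho$. Given $\lfloor\ell^{c_0t}\rfloor$ independent equations, every polynomial-time test against the null has advantage tending to zero as $\ell\to\infty$.
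\end{ass}

Hypotheses of this kind go back to \cite{F02,A03}. Known polynomial-time algorithms need about $\ell^{t/2}$ equations \cite{FPV15}, and the assumption is conjectured to hold for every $c_0<1/2$.

\begin{ass}[LPN or LWE]\label{ass:lwe}
There are $c>2/3$, $\rho\in(0,1/2]$, primes $Q=Q(\ell)\le\ell^{O(1)}$, and noise distributions on $\F_Q$ with $\rho_\ell:=\E\cos(2\pi e/Q)\ge\rho$, where $Q$ and $\rho_\ell$ are efficiently computable, such that the following holds. Draw a uniform secret $w\in\F_Q^\ell$. An equation is a uniform $v\in\F_Q^\ell$ with label $\langle v,w\rangle+e$, where $e$ is independent noise. No test that draws independent equations and runs in time $2^{\ell^c}$ has advantage at least $2^{-\ell^c}$ against the null for all large $\ell$.
\end{ass}

The case $Q=2$ is learning parity with noise, for which the fastest known algorithm takes time $2^{O(\ell/\log\ell)}$ \cite{BKW03}. Gaussian noise gives learning with errors, whose hardness is supported by worst-case lattice problems \cite{R09}. It is enough that one of the two is hard.

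\subsection{Preliminary Results}
We prove Lemma \ref{lem:predict}, which links estimation to prediction, in the main text. All other full proofs are in the appendix. The first step is a polynomial of low degree that is close in $L^1$ to a polynomial with only high-degree terms. For $S\subset[N]$ write $z_S=\prod_{j\in S}z_j$.

\begin{lem}\label{lem:poly}
Let $\rho\in(0,1/2]$, let $A\ge1$ and $s\ge7$ be integers with $2As\le2^s$, and let $N=1000A^2s$. There are multilinear polynomials $M$ and $\phi=\sum_S\phi_Sz_S$ in $N$ variables, computable in time $2^{O(N)}$, with these properties.
\begin{enumerate}
\item $M$ is $(\rho/2)^N$ times an average of at most $2^N$ monomials $z_S$ with $|S|=s$.
\item $\phi_S=0$ whenever $|S|\le As$ or $|S|-s$ is odd, and $\sum_S|\phi_S|\le\rho^N$.
\item If $z_1,\ldots,z_N\in[-1,1]$ are iid with mean zero and variance at least $1/2$, then
\[
\alpha:=\E|M(z)|\ge(\rho/4)^N\qquad\text{and}\qquad \E|\phi(z)-M(z)|\le2^{-s}\alpha .
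\]
\end{enumerate}
\end{lem}
\begin{proof}[Proof sketch]
Take a product of $s$ sums over disjoint blocks. A signed combination of Riesz products has the same low-degree part and a much smaller $L^1$ norm. Subtract it.
\end{proof}

We now build densities from these polynomials. Let $b$ and $B_1,\ldots,B_d\le b/2$ be powers of two. Cut the $l$th axis into $B_l$ equal intervals. This divides the cube into \emph{cells} indexed by $\Omega=[B_1]\times\cdots\times[B_d]$, and we write $\avg$ for the average over $\Omega$. For $\xi:\Omega\to[-1,1]$ define
\[
p_\xi=1+\tau\sum_{x\in\Omega}\xi(x)\psi_x,\qquad \psi_x(u)=\prod_{l=1}^d\psi(B_lu_l-x_l+1),
\]
where $\psi$ vanishes outside $[0,1)$. We use two choices of $\psi$ and $\tau$.
\begin{itemize}
\item \emph{Haar case:} $\psi=1$ on $[0,\frac12)$, $\psi=-1$ on $[\frac12,1)$, and $\tau=1$. Then $p_\xi\in\sH_{d,b}$.
\item \emph{Smooth case:} $\psi(u)=\sin(2\pi u)$ on $[0,1)$ and $0<\tau\le1$.
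\end{itemize}
In both cases every cell has probability $1/|\Omega|$. Setting $\omega=(\int|\psi|)^d$, we have
\begin{equation}\label{eqn:iso}
\|p_\xi-p_{\xi'}\|=\tau\omega\avg|\xi-\xi'| .
\end{equation}

A random array $z:\Omega\to[-1,1]^N$ is \emph{admissible} if at each cell its $N$ coordinates are iid, with a law as in Lemma \ref{lem:poly} that does not depend on the cell. Different cells may be dependent. The array has \emph{width $m$} if, in every realization, each $z_j(x)$ depends on $x_1$ only through some function $h_j(x_1)$ taking at most $m$ values. Given $\theta\in(0,1]$, let $q_z$ be the density $p_\xi$ with $\xi(x)=\theta M(z(x))$.

\begin{lem}\label{lem:rank}
Let $z$ have width $m$ and put $k_0=2^{N+1}m^s$. If $d=2$ then $q_z$ is a mixture of at most $k_0$ product densities. In the Haar case, for any $d$, we have $q_z\in\sH_{d,b}^k$ when $k\ge k_0\prod_{l\ge3}(2B_l)$, and $q_z\in\tsH_{d,b}^k$ when $k\ge\max\{k_0,2B_2,\ldots,2B_d\}$.
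\end{lem}

Our reductions can obtain only one random sign per cell, with mean $\phi(z(x))$. A sample of size near $|\Omega|$ places several points in many cells, so its law depends nonlinearly on these means. The next two lemmas cancel the nonlinear terms by changing the density on a small random set of cells.

\begin{lem}\label{lem:linear}
For every integer $L\ge2$ there is $K\ge1$ such that, for $0<\theta\le1/K$, there are explicit finitely supported probability measures $(\nu_a)_{a\in[-1,1]}$ on $[-1,1]$ with $\nu_a(\{\theta a\})\ge1-K\theta^2$ whose first $L$ moments are affine functions of $a$.
\end{lem}

\begin{lem}\label{lem:sim}
Fix $a:\Omega\to[-1,1]$ and consider two ways of drawing $\xi$, independently across cells:
\begin{enumerate}
\item[(I)] draw $\xi(x)\sim\nu_{a(x)}$;
\item[(II)] draw a sign $Y(x)$ with mean $a(x)$, then draw $\xi(x)\sim\nu_{Y(x)}$.
\end{enumerate}
In each experiment, then draw $n$ independent points from $p_\xi$. If $\lambda:=n\tau^2/|\Omega|\le1$, the two marginal laws of the sample are within $L^1$ distance $2|\Omega|\lambda^{(L+1)/2}$.
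\end{lem}

From now on we set
\begin{equation}\label{eqn:delta}
\theta=\frac{(\rho/8)^N}{K},\qquad \Delta=\tau\omega\theta\alpha\ \ge\ \frac{\tau\omega}{K}\left(\frac{\rho^2}{32}\right)^N .
\end{equation}
Thus $\Delta=\E\|q_z-1\|$ is the size of the low-rank signal, and $K\theta\le2^{-s}\alpha$.

The \emph{sign array} of $z$ is the array $Y\in\{\pm1\}^\Omega$ whose entries, given $z$, are independent with means $\phi(z(x))$. A \emph{predictor} receives an independent uniform cell $X$ and all entries of $Y$ except $Y(X)$, and returns a sign $\widehat Y$. Its \emph{correlation} is $\E[Y(X)\widehat Y]$.

\begin{lem}\label{lem:predict}
Let $z$ be admissible, with $q_z\in\sQ$ in every realization. Suppose that an efficient estimator satisfies (\ref{eqn:oi}) at every $p_\xi$, and that
\begin{equation}\label{eqn:cond}
|\Omega|\lambda^{(L+1)/2}\le\frac1{100},\qquad C\left(3\cdot2^{-s}\Delta\right)^{1-\gamma}+\varepsilon\le\frac{\Delta}{100}.
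\end{equation}
Then the sign array of $z$ has a predictor with correlation at least $\alpha/2$ that runs in time polynomial in $n$, $b$ and $N$.
\end{lem}
\begin{proof}
Write $a(x)=\phi(z(x))$. Lemma \ref{lem:poly} gives $|a(x)|\le1/2$ and $(1-2^{-s})\alpha\le\E|a(x)|\le2\alpha$. From the output $V$ of the estimator define
\[
\widehat\xi(x)=\frac{|\Omega|}{\tau\omega}\int V\sgn\psi_x .
\]
This formula returns $\xi$ when $V=p_\xi$, so in general $\avg|\widehat\xi-\xi|\le\|V-p_\xi\|/(\tau\omega)$. Let $\widehat Y_x\in\{\pm1\}$ be the sign of $\widehat\xi(x)$, with ties resolved as $+1$, and let
\[
W=\avg\left(|a(x)|\,\mathbf{1}\{\widehat Y_x\,a(x)<0\}\right).
\]
A wrong sign forces $|\widehat\xi(x)-\theta a(x)|\ge\theta|a(x)|$. Therefore
\begin{equation}\label{eqn:W}
W\le\avg|a|\qquad\text{and}\qquad W\le\frac{\|V-p_\xi\|}{\tau\omega\theta}+\frac{\avg|\xi-\theta a|}{\theta}.
\end{equation}

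First run the estimator in experiment (I). Lemma \ref{lem:linear} gives $\E\avg|\xi-\theta a|\le2K\theta^2\le2^{1-s}\alpha\theta$. Combining this with Lemma \ref{lem:poly} and (\ref{eqn:iso}),
\[
\E\opt(p_\xi)\le\E\|p_\xi-q_z\|\le3\cdot2^{-s}\Delta .
\]
By Jensen's inequality and (\ref{eqn:cond}), the error bound in (\ref{eqn:oi}) has expectation at most $\Delta/100$. Given $(z,\xi)$, that bound fails with probability at most $0.01$. We use the first inequality in (\ref{eqn:W}) when it fails and the second when it holds, and obtain
\[
\E_{\rm I}W\le0.02\alpha+0.01\alpha+2^{1-s}\alpha\le0.05\alpha .
\]
Given $z$, the variable $W$ depends only on the sample and the estimator's own randomness, and it lies in $[0,\avg|a|]$. Lemma \ref{lem:sim} and (\ref{eqn:cond}) then give
\[
\E_{\rm II}W\le0.05\alpha+0.02\cdot2\alpha\le\alpha/10 .
\]

The predictor fills the missing entry of $Y$ with a fair sign, completes experiment (II) using this array, runs the estimator, and returns $\widehat Y=\widehat Y_X$. Given $(z,X)$, the law of the filled array has density at most $1/(1-|a(X)|)\le2$ with respect to the law of $Y$. Hence
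\[
\E\left[|a(X)|\,\mathbf{1}\{\widehat Ya(X)<0\}\right]\le2\,\E_{\rm II}W\le\alpha/5 .
\]
Finally, $Y(X)$ and $\widehat Y$ are independent given $(z,X)$, so
\[
\E[Y(X)\widehat Y]=\E[a(X)\widehat Y]\ge(1-2^{-s})\alpha-2\alpha/5\ge\alpha/2 .\qedhere
\]
\end{proof}

It remains to find arrays of small width that cannot be predicted. Consider parameters $(b,A,s,m)$ indexed by $\ell$, where $b\to\infty$ through powers of two and $A,s$ are as in Lemma \ref{lem:poly}. Call the sequence \emph{hard} if, on any efficiently specified sequence of grids $\Omega$ as above, there are admissible arrays of width $m$ for which no predictor running in time $b^{O(1)}$ has correlation at least $\alpha/2$ for all large $\ell$.

\begin{lem}\label{lem:hard}
\begin{enumerate}
\item Under Assumption \ref{ass:xor}, for every integer $D\ge1$ there is an $A$ such that, for every sufficiently large even $s$, there is a hard sequence with these constant values of $A$ and $s$ and with $m^s\le b^{1/D}$.
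\item Under Assumption \ref{ass:lwe}, there are $\zeta>0$ and a hard sequence with $s\ge(\log_2b)^{2\zeta}$ and $2^Nm^s=b^{o(1)}$.
\end{enumerate}
\end{lem}
\begin{proof}[Proof sketch]
Give each column its own secret. A sign with mean $\phi(z)$ can be generated from a noisy value of one randomly chosen monomial of $\phi$. Every such monomial has high degree, so this value can be obtained from the given equations. The remaining coordinates of the row are then drawn at random, which conceals the choice of monomial.
\end{proof}

\subsection{Main Theoretical Results}
Fix $\kappa>0$ and let $k=\lfloor b^\kappa\rfloor$. The exponent in our lower bounds is
\[
\sigma=\begin{cases}
\min\{d,\ 2+\kappa\}&\text{if }\sQ=\sH_{d,b}^k,\\[2pt]
\min\big\{d,\ \max\{2+\kappa,\ 1+(d-1)\kappa\}\big\}&\text{if }\sQ=\tsH_{d,b}^k.
\end{cases}
\]
In particular, $\sigma=2$ for every $\kappa$ when $d=2$. The first theorem rules out efficient versions of Theorems 2.1 and 2.2 of \cite{V20}. It does so even if the approximation error is raised to a power slightly below one.

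\begin{thm}\label{thm:xor}
Suppose Assumption \ref{ass:xor} holds. Fix $d\ge2$ and $\kappa,\delta>0$, let $\sQ$ be $\sH_{d,b}^k$ or $\tsH_{d,b}^k$, and let $n=\lceil b^{\sigma-\delta}\rceil$. There is $\gamma\in(0,1)$ with the following property. For every constant $C$ there is a constant $\varepsilon>0$ such that no efficient estimator satisfies (\ref{eqn:oi}) for all large $b$ and all $p\in\sH_{d,b}$.
\end{thm}
\begin{proof}[Proof sketch]
Choose the largest grid that Lemma \ref{lem:rank} allows. For large $s$, Lemma \ref{lem:predict} then contradicts Lemma \ref{lem:hard}.
\end{proof}

If the remainder is polynomially small, as it is in the finite-sample inequality of \cite{VL21} at these sample sizes, dense equations suffice. The approximation factor may then exceed every power of $\log b$.

\begin{thm}\label{thm:lwe}
Suppose Assumption \ref{ass:lwe} holds. There is $\zeta>0$ such that, for $d,\kappa,\delta,\sQ$ and $n$ as in Theorem \ref{thm:xor}, no efficient estimator satisfies (\ref{eqn:oi}) with
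\[
C=2^{(\log_2b)^\zeta},\qquad\gamma=0,\qquad\varepsilon=b^{-\delta}
\]
for all large $b$ and all $p\in\sH_{d,b}$.
\end{thm}

Next we turn to convergence rates. For $\beta\in(0,1]$, call a density \emph{$\beta$-H\"older} if $|p(u)-p(u')|\le\|u-u'\|_\infty^\beta$. No grid is given here, and efficient means polynomial time in $n$.

\begin{thm}\label{thm:holder}
Suppose either assumption holds. Fix $\beta\in(0,1]$, $\kappa,\delta>0$ and a constant $C$. Let $\sQ$ consist of the $\beta$-H\"older densities on $[0,1)^2$ that are mixtures of at most $n^\kappa$ product densities. No efficient estimator satisfies
\[
P\left(\|V-p\|\le C\opt(p)+n^{-\frac{\beta}{2\beta+2}-\delta}\right)\ge0.99
\]
for all large $n$ and all $\beta$-H\"older densities $p$.
\end{thm}

The last theorem uses no hardness assumption and reaches the exponent $d$ at every polynomial rank.

\begin{thm}\label{thm:alld}
Fix $d\ge2$ and $\kappa,\delta>0$, let $\sQ$ be $\sH_{d,b}^k$ or $\tsH_{d,b}^k$, and let $n=\lceil b^{d-\delta}\rceil$. There is $\gamma\in(0,1)$ such that for every constant $C$ there are constants $\varepsilon,c'>0$ and, for each large power of two $b$, a random array $Y$ of signs on $[b/2]^d$ with the following properties.
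\begin{enumerate}
\item The law of $Y$ is invariant under permuting the indices along each axis, and any $\lfloor b^{c'}\rfloor$ entries of $Y$ are independent and uniform.
\item Any efficient estimator that satisfies (\ref{eqn:oi}) on $\sH_{d,b}$ yields a polynomial-time predictor for $Y$ with correlation at least $c'$.
\end{enumerate}
\end{thm}

\subsection{Discussion}
The standard histogram $H$ supplies the matching upper bounds. Let $\bar p$ be the average of $p$ over each bin. Averaging contracts $L^1$ distances, so $\|\bar p-p\|\le2\|p-q\|$ for every $q\in\sH_{d,b}$. Also $\E\|H-\bar p\|\le\sqrt{b^d/n}$. Thus $H$ satisfies (\ref{eqn:oi}) with $C=2$, $\gamma=0$ and $\varepsilon=100\sqrt{b^d/n}$. Theorems \ref{thm:xor} and \ref{thm:lwe} are therefore sharp in the exponent whenever $\sigma=d$, which includes all $\kappa>0$ when $d=2$.

For every $d$, the exponent $\sigma$ exceeds the statistical exponent whenever the latter is below $d$. The statistical exponent is $1+\kappa$ for multi-view histograms and $\max\{1+\kappa,d\kappa\}$ for Tucker histograms. Theorem \ref{thm:holder} is also sharp, since the standard histogram attains $n^{-\beta/(2\beta+2)}$ on all bivariate $\beta$-H\"older densities. With unlimited time, optimizing $b$ in \cite[Proposition 2.1]{VL21} gives the remainder $(k\log n/n)^{\beta/(2\beta+1)}$ for $k$ components. For Lipschitz densities and small $\kappa$, this is the difference between $n^{-1/4}$ and nearly $n^{-1/3}$.

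The hard densities are bounded by $2$ and have uniform marginals. The difficulty is thus unrelated to unevenly weighted rows and columns, which are the main obstacle in \cite{JO20,CKT24}.

The results have two limits. First, they are asymptotic: the rank must grow with $b$, and the constants $\gamma$ and $\varepsilon$ are very small. They do not conflict with the gains observed in \cite{V20} at small ranks. Second, Theorem \ref{thm:alld} is evidence of hardness and not a reduction from a standard assumption. It implies that no polynomial of degree less than $\lfloor b^{c'}\rfloor$ in the other entries correlates with the missing one, a common indicator of intractability \cite{KWB19}. Such indicators can fail for instances with algebraic structure \cite{BLRS26}.

\section{Conclusion}
Under standard hardness assumptions, a bivariate estimator cannot be efficient, satisfy an $L^1$ oracle inequality at polynomially growing rank, and use polynomially fewer samples than the standard histogram. Any two of these three properties are attainable, the first and third when the model is correct. A polynomial gap persists in all dimensions. It remains open to derive the exponent $d$ for $d\ge3$ and small rank from a standard assumption.

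\begin{thebibliography}{99}\small
\bibitem{A03} M.~Alekhnovich. More on average case vs approximation complexity. \emph{FOCS}, 2003.
\bibitem{ABW10} B.~Applebaum, B.~Barak, and A.~Wigderson. Public-key cryptography from different assumptions. \emph{STOC}, 2010.
\bibitem{BBTV24} K.~Bangachev, G.~Bresler, S.~Tiegel, and V.~Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512, 2024.
\bibitem{BM16} B.~Barak and A.~Moitra. Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT}, 2016.
\bibitem{BLRS26} J.~B{\l}asiok, P.~Lou, A.~Rosen, and M.~Sudan. Expanders meet Reed--Muller: Easy instances of noisy $k$-XOR. arXiv:2604.04188, 2026.
\bibitem{BKW03} A.~Blum, A.~Kalai, and H.~Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. \emph{J.~ACM}, 2003.
\bibitem{CKT24} J.~Chhor, O.~Klopp, and A.~B.~Tsybakov. Generalized multi-view model: Adaptive density estimation under low-rank constraints. arXiv:2404.17209, 2024.
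\bibitem{DFTWW15} D.~Dachman-Soled, V.~Feldman, L.-Y.~Tan, A.~Wan, and K.~Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. \emph{SODA}, 2015.
\bibitem{D16} A.~Daniely. Complexity theoretic limitations on learning halfspaces. \emph{STOC}, 2016.
\bibitem{DLS13} A.~Daniely, N.~Linial, and S.~Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. \emph{NeurIPS}, 2013.
\bibitem{DKS17} I.~Diakonikolas, D.~M.~Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem{F02} U.~Feige. Relations between average case complexity and approximation complexity. \emph{STOC}, 2002.
\bibitem{FPV15} V.~Feldman, W.~Perkins, and S.~Vempala. On the complexity of random satisfiability problems with planted solutions. \emph{STOC}, 2015.
\bibitem{GV18} N.~Gillis and S.~A.~Vavasis. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. \emph{Math.\ Oper.\ Res.}, 2018.
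\bibitem{JLS24} Aayush Jain, H.~Lin, and S.~Saha. A systematic study of sparse LWE. \emph{CRYPTO}, 2024.
\bibitem{JO20} Ayush Jain and A.~Orlitsky. Linear-sample learning of low-rank distributions. \emph{NeurIPS}, 2020.
\bibitem{KWB19} D.~Kunisky, A.~S.~Wein, and A.~S.~Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
\bibitem{LNS99} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab.\ Theory Related Fields}, 1999.
\bibitem{NR99} M.~Naor and O.~Reingold. Synthesizers and their application to the parallel construction of pseudo-random functions. \emph{J.~Comput.\ System Sci.}, 1999.
\bibitem{R09} O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J.~ACM}, 2009.
\bibitem{S11} A.~A.~Sherstov. The pattern matrix method. \emph{SIAM J.~Comput.}, 2011.
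\bibitem{TCKTZ26} R.~Tang, J.~Chhor, O.~Klopp, A.~B.~Tsybakov, and A.~R.~Zhang. Optimal estimation of discrete multiview distributions under heteroskedastic multinomial sampling. arXiv:2605.24858, 2026.
\bibitem{V20} R.~A.~Vandermeulen. Improving nonparametric density estimation with tensor decompositions. arXiv:2010.02425, 2020.
\bibitem{V23} R.~A.~Vandermeulen. Sample complexity using infinite multiview models. arXiv:2302.04292, 2023.
\bibitem{VL21} R.~A.~Vandermeulen and A.~Ledent. Beyond smoothness: Incorporating low-rank analysis into nonparametric density estimation. \emph{NeurIPS}, 2021.
\bibitem{WY16} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans.\ Inform.\ Theory}, 2016.
\end{thebibliography}

\appendix
\section{Proofs Omitted from Main Text}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
Split $[N]$ into blocks $J_1,\ldots,J_s$ of size $R=1000A^2$, and let
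\[
M_0=\prod_{i=1}^s\sum_{j\in J_i}z_j .
\]
Let $Z$ be one block sum and let $v=\E Z^2\ge R/2$. Then $\E Z^4\le3v^2+v\le4v^2$, so H\"older's inequality gives
\[
\E|Z|\ge\frac{v^{3/2}}{(\E Z^4)^{1/2}}\ge\sqrt{R/8}\ge4eA .
\]
The blocks are independent, and hence $\E|M_0|\ge(4eA)^s$.

Let $\mathcal{O}$ be the family of sets that meet every block in an odd number of elements. For $r\in[-1,1]$ put
\[
G_r(z)=\prod_{i=1}^s\frac12\left(\prod_{j\in J_i}(1+rz_j)-\prod_{j\in J_i}(1-rz_j)\right)=\sum_{S\in\mathcal{O}}r^{|S|}z_S .
\]
Each inner product over $J_i$ is nonnegative with mean one, so $\E|G_r|\le1$. Every $S\in\mathcal{O}$ has $|S|\equiv s\pmod 2$, and the monomials with $|S|=s$ sum to $M_0$.

Let $T_i$ be the Chebyshev polynomials. Their differential equation gives $T_i^{(j+2)}(0)=(j^2-i^2)T_i^{(j)}(0)$. Since $|T_i(0)|\le1$, $|T_i'(0)|\le i$ and $T_i$ has degree $i$, it follows that $|T_i^{(s)}(0)|\le i^s$. Define a signed measure on $[-1,1]$ by
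\[
\mu(dr)=\sum_{i=1}^{As}\frac{2\,T_i^{(s)}(0)}{s!}\,T_i(r)\,\frac{dr}{\pi\sqrt{1-r^2}} .
\]
By orthogonality, $\int f\,d\mu=f^{(s)}(0)/s!$ for $f=T_0,\ldots,T_{As}$, and so for every polynomial of degree at most $As$. In particular $\int r^j\,d\mu=\mathbf{1}\{j=s\}$ for $j\le As$. The total variation of $\mu$ is at most
\[
2As\cdot\frac{(As)^s}{s!}\le2^s(eA)^s=(2eA)^s .
\]

Now let
\[
\phi_0=M_0-\int G_r\,\mu(dr)=-\sum_{S\in\mathcal{O},\ |S|>As}\left(\int r^{|S|}\,d\mu\right)z_S .
\]
Then $\E|\phi_0-M_0|\le(2eA)^s\le2^{-s}\E|M_0|$. Each coefficient of $\phi_0$ has absolute value at most $(2eA)^s\le R^s$. We obtain $M$ and $\phi$ by multiplying $M_0$ and $\phi_0$ by $(\rho/2)^NR^{-s}$. The three properties follow because $M_0$ has $R^s\le2^N$ monomials, $\phi_0$ has at most $2^N$, and $\E|M_0|\ge1$. The moments of $\mu$ are rational and can be computed by expanding $r^j$ in Chebyshev polynomials.
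\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
By Lemma \ref{lem:poly}, $q_z$ is an average of at most $2^N$ functions $1+\eta\sum_xz_S(x)\psi_x$ with $|S|=s$ and $0<\eta\le1$. Fix $S$, and partition the first axis into at most $m^s$ sets according to the value of $(h_j(x_1))_{j\in S}$. On each set the function has the form $1+f(u_1)g(u_2,\ldots,u_d)$ with $|f|,|g|\le1$, and
\[
1+fg=\tfrac12(1+f)(1+g)+\tfrac12(1-f)(1-g).
\]
Hence $q_z=\sum_{i\le k_0}f_i(u_1)g_i(u_2,\ldots,u_d)$ with $f_i,g_i\ge0$. Normalizing the nonzero factors proves the claim for $d=2$.

In the Haar case each $f_i$ is constant on the $b$ bins. Each $g_i$ is constant on the boxes obtained by cutting axis $l$ into $2B_l$ intervals. Splitting $g_i$ according to the intervals of axes $3,\ldots,d$ gives the multi-view representation. Using the $f_i$ on the first axis and the interval indicators on all other axes gives the Tucker representation.
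\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
Fix distinct rational points $r_0,\ldots,r_L\in[-1,1]$ with Lagrange basis $f_0,\ldots,f_L$. Choose an integer $K\ge(L+1)\max\{1,\max_i\sup_{[-1,1]}|f_i''|\}$ and let $\eta=K\theta^2\le1$. Define
\[
\nu_a=(1-\eta)\delta_{\theta a}+\sum_{i=0}^L\left[\frac{\eta}{L+1}-(1-\eta)\big(f_i(\theta a)-f_i(0)-\theta af_i'(0)\big)\right]\delta_{r_i},
\]
where $\delta_r$ is the point mass at $r$. The bracketed weights are nonnegative by Taylor's theorem. A polynomial $f$ of degree at most $L$ equals $\sum_if(r_i)f_i$, so
\[
\int f\,d\nu_a=(1-\eta)\big(f(0)+\theta af'(0)\big)+\frac{\eta}{L+1}\sum_{i=0}^Lf(r_i).
\]
This is affine in $a$, and it equals one for $f=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sim}]
In experiment (II), $\xi(x)$ has law $\frac{1+a(x)}2\nu_1+\frac{1-a(x)}2\nu_{-1}$. By Lemma \ref{lem:linear}, its first $L$ moments agree with those of $\nu_{a(x)}$. Higher moments differ by at most $2$.

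In both experiments the cells containing the $n$ points are iid uniform and independent of $\xi$. Condition on these cells. The groups of points in different cells are then independent. If cell $x$ contains $n_x$ points, their joint density with respect to the uniform law on that cell is
\[
\E\prod_{i=1}^{n_x}\big(1+\tau\xi(x)\psi_x(u^{(i)})\big)=\sum_{I\subset[n_x]}\tau^{|I|}\,\E\big[\xi(x)^{|I|}\big]\prod_{i\in I}\psi_x(u^{(i)}).
\]
The products on the right are orthogonal and have $L^2$ norm at most one. So the two conditional laws for this cell are within $L^1$ distance
\[
2\Big(\sum_{j>L}\binom{n_x}{j}\tau^{2j}\Big)^{1/2}.
\]
Since $\E\binom{n_x}{j}=\binom nj|\Omega|^{-j}$, Jensen's inequality bounds the expectation of this quantity by $2(\sum_{j>L}\lambda^j/j!)^{1/2}\le2\lambda^{(L+1)/2}$. The $L^1$ distance between product measures is at most the sum of the distances between their factors. Summing over cells finishes the proof.
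\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hard}]
Write a cell as $(i,y)$, with row $i=x_1$ and column $y=(x_2,\ldots,x_d)$. In both parts the array has the form
\[
z_j(i,y)=F\big(h_j(i),w_j(y)\big).
\]
The \emph{row indices} $h_j(i)$ are uniform on a set of size $m$, the \emph{column keys} $w_j(y)$ are uniform on another finite set, and all are independent. Such an array has width $m$.

\medskip\noindent\textbf{The test.}
Suppose a predictor has correlation at least $\alpha/2$. The test chooses a uniform cell $X=(i^*,y^*)$. The keys of column $y^*$ will be defined from the unknown secret $w$, in a way that makes them independent and uniform. Below we give a \emph{row routine}. It takes a set $S$ with $\phi_S\ne0$, consumes fresh equations, and returns indices $h=(h_1,\ldots,h_N)$ and a sign $Z$. Conditionally on $S$, the secret, the keys of column $y^*$ and all earlier calls, it has these properties:
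\begin{enumerate}
\item[(a)] $h$ is uniform;
\item[(b)] for genuine equations, $\E[Z\mid h]=\rho^N\prod_{j\in S}F(h_j,w_j(y^*))$;
\item[(c)] under the null, $\E[Z\mid h]=0$.
\end{enumerate}

For each row $i$, the test independently selects the set $S$ with probability $|\phi_S|/\rho^N$. It calls the routine, uses $h$ as the indices of row $i$, and sets $Y(i,y^*)=\sgn(\phi_S)Z$. With the remaining probability it selects no set, and uses uniform indices and a fair sign. The test draws the keys of all other columns itself and generates their signs from the definition of the sign array. It runs the predictor and accepts if $\widehat Y=Y(X)$.

By (a), the row indices are independent of the selected sets and of the keys. For genuine equations, (b) then shows that, given all indices and keys, the entries of column $y^*$ are independent with means $\sum_S\phi_Sz_S=\phi(z)$. So $Y$ has the law of the sign array and is independent of $X$. The test accepts with probability at least $1/2+\alpha/4$. Under the null, (c) shows that $Y(X)$ is a fair sign independent of the predictor's input, and the test accepts with probability $1/2$. Its advantage is therefore at least $\alpha/4$, provided it has enough equations.

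\medskip\noindent\textbf{Part 1.}
Fix an integer $g_0\ge\max\{2,3/c_0\}$. Set $A=2g_0^2D$ and $t=g_0Ds$, where $s$ is even and large enough for Lemma \ref{lem:poly} and Assumption \ref{ass:xor}. Let $m=\lfloor(\ell-t)/N\rfloor$, and let $b$ be the least power of two with $b\ge m^{Ds}$. Row indices lie in $[m]$, keys lie in $\{\pm1\}^m$, and $F(h,w')=w'_h$. The coordinates of each $z(i,y)$ are independent fair signs, so $z$ is admissible.

Among the $\ell$ variables reserve disjoint sets $P_1,\ldots,P_N$, each identified with $[m]$, and $t$ further \emph{spare} variables. Let $w_j(y^*)$ be the restriction of $w$ to $P_j$.

If $\phi_S\ne0$ then $|S|=2u$ for an integer $u>As/2=g_0t$. Put $g=\lceil u/t\rceil\ge g_0$. Since $0\le gt-u<t=g_0Ds$, we can write
\[
u=\sum_{v=1}^g(t-r_v)\qquad\text{with integers }0\le r_v\le Ds<t .
\]
Partition $S$ into $2g$ groups, two of size $t-r_v$ for each $v$. For a group $J$ of size $t-r$, read new equations until one has a support consisting of the first $r$ spare variables and one variable from each $P_j$, $j\in J$. The latter variables define $h_j$ for $j\in J$. Draw $h_j$ uniformly for $j\notin S$. This gives (a).

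Multiply the $2g$ selected labels. Each spare variable occurs an even number of times and cancels. The selection looked only at supports, so for genuine equations the product has conditional mean $\rho^{2g}\prod_{j\in S}F(h_j,w_j(y^*))$. Under the null it is a fair sign. Since $2g\le N$, we may multiply it by an independent sign of mean $\rho^{N-2g}$. The result $Z$ satisfies (b) and (c).

An equation fits a group of size $t-r$ with probability $m^{t-r}/\binom{\ell}{t}$, which is at least a constant times $m^{-Ds}$. There are at most $b$ rows, so the expected number of equations read is $O(bm^{Ds})=O(m^{2Ds})$. We are given $\lfloor\ell^{c_0t}\rfloor\ge m^{3Ds}$ equations, and by Markov's inequality they run out with probability $o(1)$. The test takes time polynomial in $\ell$ and has advantage at least $\alpha/4-o(1)$, where $\alpha>0$ is constant. This contradicts Assumption \ref{ass:xor}.

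\medskip\noindent\textbf{Part 2.}
Since $c>2/3$, we can choose $\zeta\in(0,1/8)$ with $(3/2-4\zeta)c>1$. Set
\[
\Lambda=\big\lceil\ell^{1/(3/2-4\zeta)}\big\rceil,\quad b=2^\Lambda,\quad s=\lceil\Lambda^{2\zeta}\rceil,\quad A=\lceil\Lambda^{1/2-2\zeta}\rceil,\quad r=\lceil\Lambda^{1-4\zeta}\rceil,\quad m=Q^{r+1}.
\]
Then $N=O(\Lambda^{1-2\zeta})$ and $\log(m^s)=O(\Lambda^{1-2\zeta}\log\Lambda)$, so $2^Nm^s=b^{o(1)}$. For large $\ell$ we also have $s\ge7$, $2As\le2^s$, $Q^r\ge N$ and $rAs\ge\ell$.

A row index is a pair $h=(h',h'')\in\F_Q^r\times\F_Q$, a key is a vector $w'\in\F_Q^r$, and
\[
F(h,w')=\cos\big(2\pi(\langle h',w'\rangle+h'')/Q\big).
\]
Because of the shifts $h''$, the coordinates of $z(i,y)$ are iid copies of $\cos(2\pi U/Q)$ with $U$ uniform on $\F_Q$. This variable has mean zero and variance at least $1/2$, so $z$ is admissible.

Identify $\F_Q^r$ with the field of order $Q^r=b^{o(1)}$. Since $rAs\ge\ell$, there is an injective $\F_Q$-linear map from $\F_Q^\ell$ into the polynomials of degree less than $As$ over this field. Evaluating at $N$ distinct points gives linear maps $E_1,\ldots,E_N:\F_Q^\ell\to\F_Q^r$. For $|S|\ge As$ the map $w\mapsto(E_jw)_{j\in S}$ is injective, so its transpose is surjective. The test draws independent uniform masks $o_j\in\F_Q^r$ and defines $w_j(y^*)=E_jw+o_j$.

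Given $S$, the row routine draws fair signs $(\chi_j)_{j\in S}$ and takes one equation, with vector $v$ and label $U$. By linear algebra it samples $(h_j')_{j\in S}$ uniformly from the solutions of
\[
\sum_{j\in S}\chi_jE_j^{\top}h_j'=v .
\]
It draws the other $h_j'$ and all $h_j''$ uniformly. The vector $v$ is uniform and the linear map is surjective. Hence $h$ is uniform and independent of the signs $\chi_j$, which gives (a).

The routine next computes
\[
U'=U+\sum_{j\in S}\chi_j\big(\langle h_j',o_j\rangle+h_j''\big)
\]
and returns a sign $Z$ with mean $\rho^N\rho_\ell^{-1}\cos(2\pi U'/Q)\in[-1,1]$. For a genuine equation,
\[
U'=e+\sum_{j\in S}\chi_j\big(\langle h_j',w_j(y^*)\rangle+h_j''\big).
\]
Averaging over $e$ and the signs gives $\E[\cos(2\pi U'/Q)\mid h]=\rho_\ell\prod_{j\in S}F(h_j,w_j(y^*))$, which is (b). Under the null $U'$ is conditionally uniform, which gives (c).

The test runs in time $b^{O(1)}=2^{o(\ell^c)}$. Its advantage is at least $(\rho/4)^N/4=2^{-o(\ell^c)}$. This contradicts Assumption \ref{ass:lwe}.
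\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:xor} and \ref{thm:lwe}]
An estimator can ignore samples, so decreasing $\delta$ strengthens both theorems. We may assume $\delta<\min\{1,\kappa\}$. We use the Haar case with $L=\lceil4d/\delta\rceil$, which fixes $K$. Take a hard sequence from Lemma \ref{lem:hard}, using part 1 with $D=\lceil4/\delta\rceil$ for Theorem \ref{thm:xor} and part 2 for Theorem \ref{thm:lwe}. In both cases $k_0\le b^{\delta/3}$ for large $b$.

We first choose a grid for which $q_z\in\sQ$ and $|\Omega|$ is at least a constant times $b^{\sigma-\delta/2}$.
\begin{itemize}
\item Suppose $\sigma=\min\{d,2+\kappa\}$. Let $B_1=B_2=b/2$. If $d\ge3$, let each remaining $B_l$ be the largest power of two not exceeding $\min\{b/2,\,b^{(\kappa-\delta/2)/(d-2)}\}$. Then $k_0\prod_{l\ge3}(2B_l)=o(k)$, and Lemma \ref{lem:rank} gives $q_z\in\sH_{d,b}^k\subset\tsH_{d,b}^k$.
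\item Otherwise $\sQ=\tsH_{d,b}^k$ and $\sigma=1+(d-1)\min\{1,\kappa\}$. Let $B_1=b/2$, and let each other $B_l$ be the largest power of two not exceeding $\min\{b,k\}/2$. Since $k_0\le k$, Lemma \ref{lem:rank} gives $q_z\in\tsH_{d,b}^k$.
\end{itemize}
With either grid $\lambda=O(b^{-\delta/2})$. Hence $|\Omega|\lambda^{(L+1)/2}=O(b^{d-\delta(L+1)/4})\to0$, and the first condition in (\ref{eqn:cond}) holds for large $b$. We now check the second.

For Theorem \ref{thm:xor}, the values of $A$, $K$ and $\rho$ do not depend on $s$, and $N=1000A^2s$. So (\ref{eqn:delta}) gives $\Delta\ge2^{-c_1s}$ for a constant $c_1>0$ that is independent of $s$ and $C$. Let $\gamma=1/(2+2c_1)$. Then
\begin{equation}\label{eqn:gamma}
\frac{C(3\cdot2^{-s}\Delta)^{1-\gamma}}{\Delta}\le3C\,2^{-s(1-\gamma-c_1\gamma)}=3C\,2^{-s/2}.
\end{equation}
Given $C$, choose the even integer $s$ so large that this is at most $1/200$, and let $\varepsilon=2^{-c_1s}/200$.

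For Theorem \ref{thm:lwe}, we have $N=o(\log b)$, so $\Delta\ge b^{-o(1)}$ and $\varepsilon/\Delta\to0$. Also $C2^{-s}\to0$, because $s\ge(\log_2b)^{2\zeta}$.

In both cases (\ref{eqn:cond}) holds for large $b$. By Lemma \ref{lem:predict}, an efficient estimator would give a predictor with correlation at least $\alpha/2$ that runs in time $b^{O(1)}$. This contradicts Lemma \ref{lem:hard}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
We may assume $\delta\le1$. Take a hard sequence from Lemma \ref{lem:hard}. In part 1, choose $D>1/\kappa$ and take $s$ so large that $3C2^{-s}\le1/200$. In part 2 that inequality holds for large $b$. Use the smooth case with
\[
B_1=B_2=b/2,\qquad\tau=b^{-\beta}/13,\qquad n=\lceil b^{2+2\beta-\delta}\rceil,\qquad L=\lceil4/\delta\rceil .
\]
Each $\psi_x$ vanishes on the boundary of its cell. So $p_\xi$ is continuous, and
\[
|p_\xi(u)-p_\xi(u')|\le4\pi\tau\min\{1,b\|u-u'\|_\infty\}\le\|u-u'\|_\infty^\beta .
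\]
Thus every $p_\xi$, including $q_z$, is $\beta$-H\"older. For large $b$ we have $k_0\le b^\kappa\le n^\kappa$, so $q_z\in\sQ$ by Lemma \ref{lem:rank}.

Here $\lambda=O(b^{-\delta})$, which gives the first condition in (\ref{eqn:cond}). For the second, (\ref{eqn:delta}) gives $\Delta\ge b^{-\beta-o(1)}$, while
\[
\varepsilon=n^{-\frac{\beta}{2\beta+2}-\delta}\le b^{-\beta-3\delta/4}=o(\Delta).
\]
Since $n$ is polynomial in $b$, Lemma \ref{lem:predict} again contradicts Lemma \ref{lem:hard}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alld}]
We may assume $\delta\le1$. Use the Haar case on $\Omega=[b/2]^d$, with $\rho=1/2$ and $L=\lceil4d/\delta\rceil$. Let $D=\lceil20d/\kappa\rceil$ and $A=dD$. Choose $\gamma$, then a sufficiently large $s$, and then $\varepsilon$, as at (\ref{eqn:gamma}). Both conditions in (\ref{eqn:cond}) then hold for large $b$.

Put $m=\lfloor b^{\kappa/(2ds)}\rfloor$ and $r=Ds$, so that $m^{r/4}\ge b^2$ for large $b$. Draw independent uniform functions $h_{j,l}:[b/2]\to[m]$ and $F_j:[m]^d\to\{\pm1\}$, and define
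\[
z_j(x)=F_j\big(h_{j,1}(x_1),\ldots,h_{j,d}(x_d)\big).
\]
This array is admissible. For $|S|=s$ and $0<\eta\le1$, the nonnegative function $1+\eta\sum_xz_S(x)\psi_x$ is constant on a product partition with at most $2m^s$ parts per axis, each a union of bins. Hence $q_z$ is a mixture of at most $2^N(2m^s)^d=O(b^{\kappa/2})$ product histograms, and $q_z\in\sQ$ for large $b$. By Lemma \ref{lem:predict}, an efficient estimator gives a predictor for the sign array $Y$ with correlation at least the constant $\alpha/2$.

Let $\mathcal{G}$ be the following event. For every axis $l$ and every nonempty $U\subset[b/2]$ with $|U|\le\sqrt m$, there is $u\in U$ such that $h_{j,l}(u)\notin h_{j,l}(U\setminus\{u\})$ for all but at most $r$ values of $j$.

Suppose this fails for an axis $l$ and a set $U$ of size $i$. Then more than $ri$ of the $Ni$ values $h_{j,l}(u)$ coincide with another value having the same $j$. If we reveal the values in order, at least $ri/2$ of them repeat an earlier one. Each repetition has conditional probability at most $m^{-1/2}$. A union bound over $l$, $U$ and the positions of the repetitions gives
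\[
P(\mathcal{G}^c)\le d\sum_{i\ge1}\big(b\,2^Nm^{-r/4}\big)^i=o(1).
\]

Fix functions $h_{j,l}$ for which $\mathcal{G}$ holds, and a nonempty $U\subset\Omega$ with $|U|\le\sqrt m$. Choose $x_1$ by applying $\mathcal{G}$ to the set of first coordinates of $U$. Among the cells of $U$ with this first coordinate, choose $x_2$ by applying $\mathcal{G}$ to their second coordinates. Continuing in this way produces a cell $x\in U$ and at most $dr=As$ exceptional values of $j$.

Let $j$ not be exceptional and let $x'\in U\setminus\{x\}$. At the first axis $l$ on which $x'$ differs from $x$, we have $h_{j,l}(x_l')\ne h_{j,l}(x_l)$. So the entry of $F_j$ that determines $z_j(x)$ is used by no other cell of $U$. Every monomial of $\phi$ has degree greater than $As$ and therefore contains such a $j$. Expanding $\phi(z(x))$ and averaging over that entry in each term gives
\[
\E\Big[\prod_{x'\in U}Y(x')\ \Big|\ (h_{j,l})\Big]=\E\Big[\prod_{x'\in U}\phi(z(x'))\ \Big|\ (h_{j,l})\Big]=0 .
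\]
Consequently, conditionally on $\mathcal{G}$, any $\lfloor\sqrt m\rfloor$ entries of $Y$ are independent and uniform.

The array in the theorem is $Y$ conditioned on $\mathcal{G}$. Both the construction and the event are invariant under permutations along each axis. Conditioning changes the correlation of the predictor by $o(1)$. Any positive $c'<\min\{\alpha/2,\kappa/(4ds)\}$ therefore satisfies both claims.
\end{proof}

\end{document}
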